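# Provably Learning the Geometry of Objects

Claude

*Autonomous unpublished manuscript*

## Abstract

Identifiability theory for object-centric learning guarantees that each object is encoded in its own slot, but only up to an arbitrary invertible function of that slot. It therefore says nothing about positions, sizes, shapes or spatial relations. We show that these become identifiable once the model includes one physical fact, *solidity*: two objects cannot occupy the same place. For three or more objects moving freely in space, any compositional model of solid objects that generates exactly the possible images recovers the dimension of space and the convex hull of every object in every scene, up to a single similarity. The renderer and the shapes are unknown, and no labels, actions, videos or camera model are used. We give an error bound for bounded rooms and imperfect collision predictions. For generic smooth shapes, we also show that still images near a single contact determine the group of rigid motions and its action on the two objects, even if the learner may posit any Lie group.

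## 1 Introduction

Object-centric representations are meant to support reasoning about the physical world: which object is larger, what lies between two objects, how a scene would look if one of them were turned. Such questions require that the objects be represented in a common space.

Current theory stops short of this. Brady et al. (2023) proved that, for a compositional and irreducible generator, an invertible model with a compositional decoder recovers each slot up to a diffeomorphism $\mathbf h_k$. Later work admits much richer generators (Lachapelle et al., 2023; Brady et al., 2025; Matthes et al., 2026), but leaves the same ambiguity. The $\mathbf h_k$ are arbitrary and unrelated to each other, so no spatial relation survives them. Brady et al. (2023) leave the identification of object attributes open.

There are reasons to expect that still images cannot give more. Any $\mathbf h_k$ can be absorbed into the decoder, as in the standard non-identifiability arguments (Hyvärinen & Pajunen, 1999). Caselles-Dupré et al. (2019) argue that learning how symmetries act on the world requires interacting with it.

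These arguments treat every combination of slot values as possible. Physical objects, however, do not interpenetrate, which even young infants appear to expect (Spelke et al., 1992). Some combinations of slots therefore never occur. We show that the missing combinations determine the geometry.

**Structure and Main Contributions.** In §2 we add solidity to the model of Brady et al. (2023). In §3 we prove three results.

- Invertibility and compositionality now identify the dimension of space and the convex hulls of all objects, up to one similarity (Thm. 1).
- In a room of radius $L$, with collisions predicted to tolerance $\varepsilon$, the error in the inner part of the room is $O(L^{-1/2}+\varepsilon L)$, all in units of object size (Thm. 2).
- For generic smooth shapes, an arbitrarily small neighbourhood of one contact identifies rigid motions exactly (Thm. 3).

In §5 we show that the main hypotheses of Thm. 1 are needed. To our knowledge, these are the first results that identify metric scene geometry from unlabelled still images under an unknown nonlinear renderer.

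**Notation.** We write $[K]=\{1,\dots,K\}$. The group of orientation-preserving rigid motions is $SE(d)$, with Lie algebra $\mathfrak{se}(d)$. A *similarity* is an isometry composed with a scaling. For compact sets, $\operatorname{dist}$ is the smallest distance between their points, $d_H$ is the Hausdorff distance, and $\operatorname{conv}$ is the convex hull. Hats mark the learner's quantities.

## 2 Generative Model

### 2.1 Slots and Solidity

We attach to each slot the region of space that its object occupies.

**Definition 1 (Solid World).** A *solid world* consists of a dimension $d\ge2$, an open convex *room* $\Omega\subseteq\mathbb R^d$, and $K$ slots $\mathcal Z_k$. Each slot is a connected $M$-dimensional manifold with a smooth action of $SE(d)$. Each $\mathbf z_k\in\mathcal Z_k$ has a nonempty compact connected *body* $B_k(\mathbf z_k)\subset\mathbb R^d$. The map $B_k$ is $d_H$-continuous and satisfies

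$$B_k(P\cdot\mathbf z_k)=P\,B_k(\mathbf z_k)\quad(P\in SE(d)),\qquad 0<D_k:=\sup_{\mathbf z_k}\operatorname{diam}B_k(\mathbf z_k)<\infty .$$

With $D:=\max_kD_k$, the room contains a segment longer than $3KD$.

Bodies may be non-convex, non-smooth and deformable. A slot may also hold attributes, such as colour, that do not affect its body.

**Definition 2 (Feasible Scenes).** Let $\mathcal U_k:=\{\mathbf z_k:B_k(\mathbf z_k)\cap\Omega\ne\emptyset\}$. The *feasible scenes* form the open set

$$\mathcal S:=\{\mathbf z\in\mathcal U_1\times\dots\times\mathcal U_K:\ B_j(\mathbf z_j)\cap B_k(\mathbf z_k)=\emptyset\ \text{ for all }j\neq k\}.$$

The world is *unlocked* if $\mathcal S$ is connected, and so is each subset obtained by fixing the value of one slot.

Connectivity conditions of this kind are the usual way to pass from local to global disentanglement (Brady et al., 2025; Matthes et al., 2026). Convex or star-shaped bodies in $\Omega=\mathbb R^d$ always satisfy ours (Lemma 2).

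### 2.2 Rendering

Observations are $\mathbf x=\mathbf f(\mathbf z)$, where $\mathbf z$ has any distribution with full support on $\mathcal S$. We use only the set $\mathcal X=\mathbf f(\mathcal S)$ of possible images. The set of pixels may be infinite, and it has no known spatial arrangement.

We recall the two conditions of Brady et al. (2023). Let $I_k(\mathbf z)$ be the set of pixels $n$ with $\partial f_n/\partial\mathbf z_k\neq0$ at $\mathbf z$. The generator is *compositional* at $\mathbf z$ if these sets are pairwise disjoint. It is *irreducible* at $\mathbf z$ if no $I_k(\mathbf z)$ has a partition into nonempty sets $I',I''$ with $\operatorname{rank}\mathbf{Jf}_{I_k}=\operatorname{rank}\mathbf{Jf}_{I'}+\operatorname{rank}\mathbf{Jf}_{I''}$.

**Definition 3 (Regular Generator).** The generator $\mathbf f$ is *regular* if it is injective and, on a dense subset of $\mathcal S$, it is differentiable with rank $KM$, compositional and irreducible.

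Asking for a dense subset allows pixel values to jump when an occluding edge crosses them.

## 3 Theory: Geometric Identifiability

The learner chooses its own solid world with the same $K$ and $M$. It is free to choose the dimension $\hat d$, the bodies $\hat B_k$ and an encoder $\hat{\mathbf g}$. We ask for two properties.

- **(i) Invertibility.** The map $\mathbf h:=\hat{\mathbf g}\circ\mathbf f$ is a $C^1$-diffeomorphism from $\mathcal S$ onto the learner's feasible scenes $\hat{\mathcal S}$.
- **(ii) Compositionality.** The decoder $\hat{\mathbf f}=\hat{\mathbf g}^{-1}$ is compositional wherever it is differentiable.

Condition (i) holds if $\mathbf f:\mathcal S\to\mathcal X$ and $\hat{\mathbf g}:\mathcal X\to\hat{\mathcal S}$ are $C^1$-diffeomorphisms. So these are the conditions of Brady et al. (2023), with feasible scenes in place of the full latent space. The bodies $\hat B_k$ need play no role in the decoder. They only specify which latent combinations the learner considers possible.

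**Definition 4 (Geometric Identifiability).** The learner *identifies the geometry* if $\hat d=d$ and, after one relabelling of its slots, there are diffeomorphisms $\mathbf h_k$ and a single similarity $\Phi$ with

$$\hat{\mathbf z}_k=\mathbf h_k(\mathbf z_k),\qquad \Phi\big(\operatorname{conv}\hat B_k(\hat{\mathbf z}_k)\big)=\operatorname{conv}B_k(\mathbf z_k)\qquad\text{for all }\mathbf z\in\mathcal S,\ k\in[K].$$

Our main result follows. All proofs are in Appx. A.

**Theorem 1.** *Consider an unlocked solid world with $K\ge3$, $\Omega=\mathbb R^d$ and a regular generator. Every learner with $\hat\Omega=\mathbb R^{\hat d}$ that satisfies (i) and (ii) identifies the geometry. Moreover,*

$$d_H\big(\Phi\hat B_k(\hat{\mathbf z}_k),\,B_k(\mathbf z_k)\big)\le r_k,$$

*where $r_k$ is the infimum of the diameters of the bodies of the other slots.*

Bodies are thus recovered exactly if both worlds use convex ones. Arbitrary bodies are recovered exactly if two slots admit arbitrarily small objects.

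**Proof Sketch.** Conditions (i) and (ii) make the learner agree with the world on which pairs of objects collide. Chains of colliding objects then act as rulers, so the two agree on gaps whose length is a whole number of ruler units. The gap to a distant object measures how far a body extends in that direction. We can place one distant probe at whole-number gaps from two given objects at once. This forces the learner's error in directional extent to be the same function of direction for all objects. Both families of shapes are bounded and closed under rotation, and this forces the common error to be a translation.

**Implications for Object-Centric Learning.** The position, size, shape and orientation of every hull are expressed in one coordinate system, shared by all slots and scenes. Only the origin, axes, handedness and unit of length remain free. The decoder also supports correct geometric edits. If an inferred slot is moved by $P$ to another feasible position, the decoded image shows that object's hull moved by $\Phi P\Phi^{-1}$ and all other objects unchanged.

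The information comes from the word "onto" in (i). Reconstructing the data is not enough: every scene that the learner considers feasible must also decode to a possible image.

**Bounded Rooms and Imperfect Models.** The geometric part of the argument is quantitative and needs no continuity of the slot maps.

**Definition 5 (Collision Consistency).** Surjective maps $\mathbf h_k:\mathcal U_k\to\hat{\mathcal U}_k$ are *$\varepsilon$-consistent* if, for all $j\ne k$, $\mathbf z_j\in\mathcal U_j$ and $\mathbf z_k\in\mathcal U_k$:

- if the true bodies intersect, the inferred bodies are at distance at most $\varepsilon\hat D$;
- if the inferred bodies intersect, the true bodies are at distance at most $\varepsilon D$.

**Theorem 2.** *There is a constant $C$, depending only on $d$, with the following property. Let $K\ge3$ and $\hat d\le d$, and let the $\mathbf h_k$ be $\varepsilon$-consistent. Suppose $\Omega$ contains a closed ball of radius $LD$, where $L\ge C$ and $\varepsilon L\le1$. Then $\hat d=d$, and there is a similarity $\Phi$ such that*

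$$d_H\Big(\Phi\big(\operatorname{conv}\hat B_k(\mathbf h_k(\mathbf z_k))\big),\ \operatorname{conv}B_k(\mathbf z_k)\Big)\le C\,D\,\big(L^{-1/2}+\varepsilon L\big)$$

*for every $k$ and every body $B_k(\mathbf z_k)$ that meets the concentric ball of radius $LD/10$.*

The bound does not depend on the number of objects, the slot dimension, the shapes or the renderer. When the room permits $L=\varepsilon^{-2/3}$, it is $O(D\varepsilon^{1/3})$. Any slot-wise bijection $\mathcal S\to\hat{\mathcal S}$ is $0$-consistent (Prop. 1). Hence Thm. 2 can be combined with any global slot identifiability theorem, including those for interacting slots.

**Geometry from a Single Contact.** So far the learner knows that space is Euclidean, and the data cover a large room. For generic smooth shapes, neither is needed. Let slots $k=1,2$ consist of a pose $P_k\in SE(d)$, shape parameters $\theta_k\in\mathbb R^{m}$ with $m\ge0$, and appearance variables. Let their bodies be $P_kB_k(\theta_k)$.

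**Definition 6 (Regular Contact).** Two bodies are in *regular contact* if:

- they meet in exactly one point;
- near this point, each is the region on one side of a smooth hypersurface that varies smoothly with its slot;
- the gap between the hypersurfaces, as a function on their common tangent plane, has positive definite Hessian.

In a frame attached to the body, write it near the contact as the region below a graph $p(s,\theta)=(s,\varphi(s,\theta))$, where $s\in\mathbb R^{d-1}$. With $n=(-\nabla_s\varphi,1)$, put

$$w(s,\theta):=(n,\ p\wedge n,\ \nabla_\theta\varphi).$$

This vector records how fast the surface advances at $p$ under translations, rotations and changes of shape.

**Definition 7 (Irregularity).** The surface is *irregular* if the following holds for a dense set of $\theta$. Suppose a vector $\alpha\in\mathbb R^m$ and a matrix $T$ satisfy

$$(\partial_\theta w)\alpha+Tw\in\operatorname{span}(w,\partial_{s_1}w,\dots,\partial_{s_{d-1}}w)\tag{1}$$

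for all $s$ in some nonempty open set. Then $\alpha=0$ and $T$ is a multiple of the identity.

Generic smooth surfaces are irregular (Lemma 8). Spheres, flat faces and pure scaling latents are not, but Thms. 1 and 2 cover them.

We now let the learner choose *any* Lie group $\hat G$, with Lie algebra $\hat{\mathfrak g}$, acting smoothly on its slots. It also chooses *any* exclusion rule $\hat E\subset\hat{\mathcal Z}_1\times\hat{\mathcal Z}_2$ that is invariant under moving both slots together.

**Theorem 3.** *Let $K\ge2$, and let $\mathbf z^*\in\prod_k\mathcal U_k$. Suppose that at $\mathbf z^*$ bodies 1 and 2 are in regular contact, both surfaces are irregular, and no other bodies meet. Assume the following only near $\mathbf z^*$:*

- *$\mathbf f$ is regular, (ii) holds, and $\hat{\mathbf g}\circ\mathbf f$ extends to a $C^\infty$-diffeomorphism from a neighbourhood of $\mathbf z^*$ onto an open subset of $\prod_k\hat{\mathcal Z}_k$;*
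- *with slots matched as in Lemma 1, $(\hat{\mathbf z}_1,\hat{\mathbf z}_2)$ lies outside $\hat E$ on $\mathcal S$ and inside $\hat E$ on the boundary of $\mathcal S$.*

*Then the following hold near $\mathbf z^*$.*

*(a) There is a Lie algebra homomorphism $\rho:\hat{\mathfrak g}\to\mathfrak{se}(d)$ such that, for $k=1,2$ and small $\xi$, applying $\exp\xi$ to $\hat{\mathbf z}_k$ moves the true object rigidly by $\exp\rho(\xi)$ and keeps its shape.*

*(b) Suppose $\hat{\mathcal Z}_k=\hat G\times\hat{\mathcal A}_k$ with $\hat G$ acting on the first factor, and $\hat E$ depends only on the $\hat G$-components. Then $\rho$ is onto. In particular, it is an isomorphism if $\dim\hat G\le\dim SE(d)$.*

*(c) Suppose the learner is a solid world with $\hat d\ge d$, and $\hat E$ is its set of colliding pairs. Then $\hat d=d$, and $\rho$ is conjugation by a similarity $\Phi$. If the inferred contact is also regular, $\Phi$ maps each inferred contact point to $p+t\nu$. Here $p$ is the true contact point, $\nu$ is the outward unit normal of body 1, and $t$ is a constant.*

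**Proof Sketch.** Fix object 1 and let object 2 touch it at different points. The normals to the boundary of $\mathcal S$ sweep out a cone of covectors in slot 1, namely the cone spanned by the vectors $w$. Every symmetry of the learner must preserve these cones. An irregular cone has no infinitesimal linear symmetry except scaling, so it fixes a frame attached to the body. The only transformations of pose and shape that preserve this frame are rigid motions.

Thm. 3 needs invertibility near one scene only. It is therefore compatible with a single camera, for which objects in other scenes may be completely hidden.

## 4 Related Work

**Identifiable Object-Centric Learning.** We build on Brady et al. (2023), and Lemma 1 is their argument in short form. Additive decoders (Lachapelle et al., 2023), interaction asymmetry (Brady et al., 2025) and mechanistic independence (Matthes et al., 2026) weaken the assumptions on the generator, and identify slots up to slot-wise diffeomorphisms. Longa & Henriques (2024) recover image-plane positions up to bounded shifts, using the known translation structure of the pixel grid. We assume no such structure, and recover geometry in the world.

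**Symmetries and Supports.** Higgins et al. (2018) define disentanglement through group actions. Existing approaches to recovering such structure use motor commands (Philipona et al., 2003), transitions under known mechanisms (Ahuja et al., 2022), or pairs related by a common transformation (Schmidt et al., 2025). Reichlin et al. (2023) locate an object through contact with an agent whose displacements are observed. Our results do not contradict Caselles-Dupré et al. (2019), whose indistinguishable worlds are built by rearranging the group action without regard to solidity. Supports have been used for identification by requiring them to factorize (Ahuja et al., 2023), whereas we use the way in which the support fails to factorize. Non-penetration is also a practical constraint in scene reconstruction (Yu et al., 2026).

**Rigidity of Euclidean Space.** The idea that geometry derives from solid bodies goes back to Poincaré (1902). Beckman & Quarles (1953) showed that a self-map of $\mathbb R^d$, $d\ge2$, that preserves unit distance is an isometry. Closest to Thm. 2 are Bonato & Janssen (2011) and Balister et al. (2018), who study maps preserving integer parts of distances. This corresponds to collisions among translates of one known symmetric convex body, and Lemma 4 adapts their chain argument. Aamand et al. (2019) and Abrahamsen & Walczak (2023) ask when classes of intersection graphs determine a planar convex shape. We allow unknown families of non-convex bodies on both sides, and recover each individual placement with an error bound. Lemma 3 is classical (Hyers & Ulam, 1945; John, 1961). Thm. 3 uses contact wrenches (Murray et al., 1994) and the principle that a structure with an invariant frame has few symmetries (Kobayashi, 1972).

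## 5 Examples

Each example gives two worlds and slot-wise diffeomorphisms that preserve collisions. The decoder $\mathbf f\circ\mathbf h^{-1}$ then satisfies (i) and (ii), although no similarity relates the bodies.

1. **Two objects do not suffice.** Balls of radii $(1,1)$ collide exactly when balls of radii $(\frac12,\frac32)$ with the same centres do. This is the kind of offset that remains in Thm. 3(c).
2. **One dimension does not suffice.** The map $t\mapsto t+\frac1{10}\sin2\pi t$ on centres is increasing and commutes with unit shifts. It therefore preserves collisions of unit intervals.
3. **Rotations are needed.** The same map, applied to each coordinate, preserves collisions of axis-parallel unit squares.
4. **Bounded size is needed.** If every slot ranges over all ellipsoids, any invertible linear map preserves both the family and its collisions.
5. **Cavities can be invisible.** Unit balls collide exactly when the corresponding shells with radii between $\frac12$ and $1$ do.

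## 6 Discussion

**Limitations of Theory.** These are identifiability results, and we give no training algorithm or sample bound. As in Brady et al. (2023), $K$ and $M$ are known. Thm. 1 needs an injective generator, which excludes total occlusion and interchangeable objects. Thms. 1 and 2 need every collision-free pose to be possible, which gravity may prevent. Thm. 3 needs injectivity and free poses only near one scene, but its conclusion is local too. Solidity says nothing about attributes, such as colour, that do not affect bodies.

**Extensions of Theory.** We do not know whether the rate in Thm. 2 is optimal. Exact recovery may hold for all shapes in a sufficiently large bounded room. It would also be useful to treat objects that rest on surfaces, and parts connected by joints.

**Concluding Remarks.** Earlier theory showed that dependencies between objects need not prevent their separation. The most basic of these dependencies does more: it determines the space that the objects share.

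## A Proofs

### A.1 From Images to Collisions

We first show that the learner separates the objects and predicts their collisions correctly.

**Lemma 1.** *Let $\mathbf f$ be regular and let (ii) hold. On any connected open subset of $\mathcal S$ where $\mathbf h$ is a $C^1$-diffeomorphism, $\mathbf{Jh}$ is block diagonal after one relabelling of the inferred slots.*

*Proof.* Let $V_k$ be the space of covectors at $\mathbf z$ that involve only slot $k$. Let $\hat V_j$ be the pullback under $\mathbf h$ of the corresponding space for inferred slot $j$. Both families decompose the cotangent space as a direct sum.

On the dense set of Defn. 3, the differentials $df_n$, $n\in I_k$, span $V_k$. Each lies in some $\hat V_j$ by (ii). Suppose they did not all lie in the same $\hat V_j$. Separating those in one $\hat V_j$ from the rest would then give a partition with additive ranks, contradicting irreducibility. Hence $V_k\subseteq\hat V_j$, with equality because both have dimension $M$.

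For each permutation $\pi$, the set where $V_k=\hat V_{\pi(k)}$ for all $k$ is closed. These finitely many sets are disjoint and their union is dense, so they cover the domain. By connectedness, only one is nonempty. ∎

**Proposition 1.** *In an unlocked world with a regular generator, (i) and (ii) imply that $\mathbf h=(\mathbf h_1(\mathbf z_1),\dots,\mathbf h_K(\mathbf z_K))$ after relabelling. For any bijection $\mathcal S\to\hat{\mathcal S}$ of this form, the $\mathbf h_k:\mathcal U_k\to\hat{\mathcal U}_k$ are $0$-consistent bijections.*

*Proof.* By Lemma 1, $\hat{\mathbf z}_k$ is locally constant on the set of scenes with a given $\mathbf z_k$. This set is connected, which proves the first claim.

Given at most $K$ bodies, we can add a body of any slot that meets $\Omega$ and avoids them. Indeed, their $D$-neighbourhoods cover length at most $3KD$ of the segment in Defn. 1, and we place the new body through an uncovered point. The same holds for the learner. So every slot value in the room, and every disjoint pair, extends to a feasible scene. Thus $\mathbf h_k$ is defined on all of $\mathcal U_k$ and is onto, and disjoint pairs have disjoint images.

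If $\mathbf h_k(\mathbf z_k)=\mathbf h_k(\mathbf z_k')$, choose the other objects to avoid both bodies and each other. The two resulting scenes have the same image under $\mathbf h$, so $\mathbf z_k=\mathbf z_k'$.

Finally, suppose $\mathbf z_j,\mathbf z_k$ collide but their images do not. Choose the other objects to avoid both and each other. The slot-wise image of this tuple lies in $\hat{\mathcal S}$, so it is the image of a feasible scene. By injectivity of the slot maps, that scene is the tuple itself, a contradiction. ∎

**Lemma 2.** *If $\Omega=\mathbb R^d$ and all bodies are star-shaped, the world is unlocked.*

*Proof.* Let $\mathbf z,\mathbf z'\in\mathcal S$ have star centres $o_j,o_j'$, and fix $k$. Translating each object $j$ of $\mathbf z$ by $t(o_j-o_k)$, $t\ge0$, keeps the scene feasible, since $B_j+to_j\subseteq(1+t)B_j$. The same holds for $\mathbf z'$.

Choose paths $\zeta_j$ in $\mathcal Z_j$ from $\mathbf z_j$ to $\mathbf z_j'$, with $\zeta_k$ constant if $\mathbf z_k=\mathbf z_k'$. As $d\ge2$, there is a path $(y_j)$ of $K$ distinct points with $y_k=0$ from $(o_j-o_k)$ to $(o'_j-o'_k)$. For large $t$, translating $\zeta_j$ by $ty_j$ gives a feasible path between the two expanded scenes. If $\mathbf z_k=\mathbf z_k'$, slot $k$ never moves. ∎

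### A.2 From Collisions to Geometry

Here $C$ and $O(\cdot)$ denote constants that depend only on $d$, and $\mathbb B(r)$ is the closed ball of radius $r$ about the origin of $\mathbb R^d$.

**Lemma 3.** *Let $\phi:\mathbb B(r)\to\mathbb R^{d'}$, $d'\le d$, change every distance by at most $\Delta$. If $\Delta/r$ is below a constant depending only on $d$, then $d'=d$ and $\phi$ is within $C\Delta$ of an isometry.*

*Proof.* Assume $\phi(0)=0$. Polarization gives $|\langle\phi(p),\phi(q)\rangle-\langle p,q\rangle|\le6\Delta r$. Let $V$ have columns $\phi(re_i)/r$, $i\in[d]$. Then $V^\top V=I+O(\Delta/r)$. Hence $d'=d$, and $V=Q+O(\Delta/r)$ with $Q$ orthogonal. Also $V^\top\phi(p)=p+O(\Delta)$. As $\|\phi(p)\|\le2r$, we get $Q^\top\phi(p)=p+O(\Delta)$. ∎

Now assume the hypotheses of Thm. 2. Relabel so that both maxima $D$ and $\hat D$ are attained among slots 1 and 2. Rescale the two spaces so that

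$$D_1+D_2=\hat D_1+\hat D_2=1.$$

All bodies now have diameter at most 1, and both tolerances are at most $\varepsilon$. The given ball has radius between $L/2$ and $L$. We rename this radius $L$ and assume $\mathbb B(L)\subset\Omega$, with $L$ large. Put

$$\delta:=L^{-1/2}+\varepsilon L,\qquad \eta:=L^{-1}+3\varepsilon L\le4 .$$

An *object* of *type* $k$ is a value in $\mathcal U_k$. Objects $a,b$ have true bodies $A,B$ and inferred bodies $\hat A,\hat B$. By surjectivity, every body of the learner that meets $\hat\Omega$ is the inferred body of some object.

**Lemma 4 (Rulers).** *Let $a,b$ have different types, and let $n\ge1$ be an integer. If some $p\in A\cap\Omega$ and $q\in B\cap\Omega$ have $\|p-q\|<n$, then $\operatorname{dist}(\hat A,\hat B)\le n+3n\varepsilon$. The same holds with the two worlds exchanged.*

*Proof.* After possibly swapping $a$ and $b$, the type of $a$ is not 1 and that of $b$ is not 2. Let $\lambda=\|p-q\|/n<1$. Cut $[p,q]$ into $2n$ pieces of lengths $\lambda D_1,\lambda D_2,\lambda D_1,\dots$

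For $i=1,2$, some body of type $i$ has diameter greater than $\lambda D_i$. Being connected, it contains two points at distance exactly $\lambda D_i$. A rigid motion puts them on the endpoints of any piece of that length. The moved body meets $\Omega$ by convexity.

We obtain a chain from $a$ to $b$ with $2n+1$ collisions, each between different types. The inferred bodies of the $2n$ intermediate objects have total diameter at most $n$. Each collision leaves an inferred gap of at most $\varepsilon$. This gives the bound, and the argument is symmetric in the two worlds. ∎

**Lemma 5 (Coarse Alignment).** *We have $\hat d=d$. After an isometry of the learner's space, $\mathbb B(L/2)\subset\hat\Omega$, and $\operatorname{diam}(A\cup\hat A)\le C$ whenever $A$ or $\hat A$ meets $\mathbb B(L/2)$.*

*Proof.* Call $p\in\Omega$ and $\hat p\in\hat\Omega$ *partners* if $p\in A$ and $\hat p\in\hat A$ for some object $a$. Every point of either room has a partner. Any two pairs of partners satisfy

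$$\|\hat p-\hat q\|\le(1+3\varepsilon)\|p-q\|+C,\qquad \|p-q\|\le(1+3\varepsilon)\|\hat p-\hat q\|+C.\tag{2}$$

For objects of different types, this follows from Lemma 4 by rounding up. For equal types, replace the object at $q$ by one of another type through $q$. Its inferred body is within $\varepsilon$ of the old one, so the first inequality follows. The second is symmetric.

Since $\varepsilon L\le1$, any choice of partners on $\mathbb B(L)$ changes distances by at most $C$. Lemma 3 gives $\hat d=d$. After an isometry, $\|\hat p-p\|\le C$ for all partners with $p\in\mathbb B(L)$.

The convex set $\hat\Omega$ comes within $C$ of every point of $\mathbb B(L)$. By the separating hyperplane theorem it contains $\mathbb B(L/2)$. Finally, if $\hat p\in\mathbb B(L/2)$, then (2) with $q=0$ puts each partner of $\hat p$ in $\mathbb B(L)$. ∎

For unit vectors $u$, let $\sigma_A(u)=\max_{p\in A}\langle p,u\rangle$. Recall that $d_H(\operatorname{conv}A,\operatorname{conv}B)=\|\sigma_A-\sigma_B\|_\infty$. Define the *defect* of $a$ as

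$$e_a:=\sigma_{\hat A}-\sigma_A .$$

For the objects in Lemma 5, $e_a$ is bounded by $C$ and is $C$-Lipschitz. To see this, move the origin to a point of $A$, which does not change $e_a$.

**Lemma 6 (Whole-Number Gaps).** *Let $a,b$ have different types. Let $p\in A$ and $q\in B$ lie in $\mathbb B(L/3)$, with $\|q-p\|\ge\sqrt L/4$, and put $u=(q-p)/\|q-p\|$. Then*

$$\operatorname{dist}(A,B)\in\mathbb Z-\eta\ \Longrightarrow\ e_a(u)+e_b(-u)\ge-C\delta,$$

$$\operatorname{dist}(A,B)\in\mathbb Z+\eta\ \Longrightarrow\ e_a(u)+e_b(-u)\le C\delta .$$

*Proof.* All four bodies lie in $\mathbb B(L/2)$, and hence in both rooms. Take $p'\in A\cup\hat A$ and $q'\in B\cup\hat B$. The component of $q'-p'$ along $u$ is at least $\sqrt L/8$, and its orthogonal component has length at most $C$. So $\|q'-p'\|=\langle q'-p',u\rangle+O(L^{-1/2})$. Minimizing in each world gives

$$\operatorname{dist}(\hat A,\hat B)-\operatorname{dist}(A,B)=-e_a(u)-e_b(-u)+O(L^{-1/2}).\tag{3}$$

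Write $\operatorname{dist}(A,B)=n\mp\eta$, where necessarily $1\le n\le L$. In the first case, Lemma 4 gives $\operatorname{dist}(\hat A,\hat B)\le n+\eta$. In the second case $\operatorname{dist}(\hat A,\hat B)\ge n$, since otherwise Lemma 4 would give $\operatorname{dist}(A,B)\le n+3n\varepsilon<n+\eta$. Insert these bounds in (3). ∎

For $o\in\mathbb B(L/10)$, call an object *near $o$* if its true body comes within $\sqrt L$ of $o$.

**Lemma 7 (Common Defect).** *Any two objects near $o$ satisfy $\|e_a-e_{a'}\|_\infty\le C\delta$.*

*Proof.* Fix a unit vector $u$.

*Step 1.* Consider any objects $a,a'$ with points $p\in A$ and $p'\in A'$ in $\mathbb B(L/9)$ such that

$$y:=p'-p=\langle y,u\rangle u+\ell v,\qquad v\perp u,\quad\|v\|=1,\quad \ell\ge\sqrt L,\quad\|y\|\le3\sqrt L .$$

We show that $|e_a(u)-e_{a'}(u)|\le C\delta$. As $K\ge3$, there is a body $B_0\ni0$ whose type differs from those of $a$ and $a'$. Put $n=\lfloor L/10\rfloor$ and

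$$q=p+r(u\cos\beta+v\sin\beta),\qquad |r-n|\le10,\quad|\beta|\le c/\sqrt L,$$

where $c$ is an absolute constant chosen below. The functions $F=\operatorname{dist}(A,B_0+q)$ and $F'=\operatorname{dist}(A',B_0+q)$ are continuous in $(r,\beta)$. We have $r-2\le F\le r$. Since $\|y\|^2/r=O(1)$,

$$F-F'=\langle y,u\rangle\cos\beta+\ell\sin\beta+O(1)=\langle y,u\rangle+\ell\sin\beta+O(1).$$

The last error is bounded independently of $c$ once $L\ge c^4$.

Let $n'=\lfloor\langle y,u\rangle\rfloor$. The function $F-n+\eta$ is negative on the side $r=n-10$ and positive on the side $r=n+10$. For $c$ large enough, $F-F'-n'+2\eta$ is negative on $\beta=-c/\sqrt L$ and positive on $\beta=c/\sqrt L$. By the Poincaré–Miranda theorem, two continuous functions on a rectangle with these signs have a common zero. At this zero,

$$F=n-\eta,\qquad F'=n-n'+\eta .$$

Let $b$ be an object of the chosen type with body $B_0+q$. The directions from $p$ and from $p'$ to $q$ are within $CL^{-1/2}$ of $u$. Lemma 6 and the Lipschitz bound give

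$$e_a(u)+e_b(-u)\ge-C\delta,\qquad e_{a'}(u)+e_b(-u)\le C\delta .$$

So $e_{a'}(u)\le e_a(u)+C\delta$. Exchanging $a$ and $a'$ gives the reverse bound.

*Step 2.* Given two objects near $o$, choose a unit vector $v_0\perp u$ and an object through $o+2\sqrt L\,v_0$. Step 1 compares this object with each of the two. ∎

**Proposition 2 (The Defect Is a Translation).** *For each $o\in\mathbb B(L/10)$ there is a vector $t_o$ with $\|t_o\|\le C$ such that $\|e_a-\langle t_o,\cdot\rangle\|_\infty\le C\delta$ for every object $a$ near $o$.*

*Proof.* Let $e$ be the defect of one object through $o$. For a unit vector $u$, slide a body of another type along the ray $o+ru$, with $r$ within 10 of $\sqrt L/2$. By continuity, its gap to the first object takes values in both $\mathbb Z-\eta$ and $\mathbb Z+\eta$. Lemmata 6 and 7 give $|e(u)+e(-u)|\le C\delta$. Hence the mean $\bar e$ of $e$ over the sphere is $O(\delta)$.

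Let $\mathcal Q$ be the space of continuous functions on the sphere modulo linear functions, with the quotient of the sup norm. Let $\mathcal H,\hat{\mathcal H}\subset\mathcal Q$ consist of the support functions of all bodies of type 1 in the two worlds. Both sets are bounded and invariant under $SO(d)$.

Translating a body does not change its class in $\mathcal Q$. Every body of either world has a translate through $o$, and by Lemma 5 this translate belongs to an object near $o$. By Lemma 7, $\hat{\mathcal H}$ and $\mathcal H+e$ are therefore within Hausdorff distance $C\delta$ in $\mathcal Q$. So every linear functional $\Lambda$ on $\mathcal Q$ of norm at most 1 satisfies

$$\Lambda(e)=\sup_{\hat{\mathcal H}}\Lambda-\sup_{\mathcal H}\Lambda+O(\delta).$$

Composing $\Lambda$ with a rotation $R$ changes neither supremum, so $\Lambda(e)=\Lambda(e\circ R)+O(\delta)$. Averaging over $R\in SO(d)$ gives $\Lambda(e)=\Lambda(\bar e)+O(\delta)=O(\delta)$. By the Hahn–Banach theorem, $e$ is within $C\delta$ of a linear function $\langle t_o,\cdot\rangle$. Since $e$ is bounded, so is $t_o$. Lemma 7 extends the estimate to all objects near $o$. ∎

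**Proof of Theorem 2.** We claim that $\psi(o):=o+t_o$ changes distances in $\mathbb B(L/10)$ by at most $C\delta$.

If $\|o-o'\|\le\sqrt L$, an object through $o$ is near both points, so $\|t_o-t_{o'}\|\le C\delta$. Otherwise, let $u$ be the direction from $o$ to $o'$. Fix an object through $o$, and slide one of another type along $o'+ru$, $|r|\le10$. The gap takes values in both $\mathbb Z\pm\eta$. Lemma 6 and Prop. 2 then give $|\langle t_o-t_{o'},u\rangle|\le C\delta$. The claim follows from

$$\|\psi(o')-\psi(o)\|=\|o'-o\|+\langle t_{o'}-t_o,u\rangle+O(L^{-1/2}).$$

By Lemma 3, $\psi$ is within $C\delta$ of an isometry $\Psi$. This isometry moves points of $\mathbb B(L/10)$ by at most $C$, so its linear part is $I+O(1/L)$.

If $A$ contains a point $o\in\mathbb B(L/10)$, then $\Psi(p)=p+t_o+O(\delta)$ for all $p\in\operatorname{conv}A$. Prop. 2 now gives $d_H(\operatorname{conv}\hat A,\Psi(\operatorname{conv}A))\le C\delta$. Undoing the alignment and the rescaling proves the theorem. The resulting similarity has ratio $(D_1+D_2)/(\hat D_1+\hat D_2)$. ∎

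**Proof of Theorem 1.** By Prop. 1, the $\mathbf h_k$ are $0$-consistent bijections. They are diffeomorphisms because the diagonal blocks of $\mathbf{Jh}$ are invertible. Applying Thm. 2 to the $\mathbf h_k$ or to their inverses gives $\hat d=d$.

Now apply Thm. 2 with $\varepsilon=0$ to balls about the origin, and let $L\to\infty$. The resulting similarities have a common ratio and map one fixed body into a bounded set. A subsequence therefore converges to a similarity $\Phi$. The error bound tends to zero for each object, so $\Phi$ matches all convex hulls exactly.

For the last claim, take $\Phi$ to be the identity. Let $a$ have type $k$ and let $p\in A$. Choose an object $b$ of another type with $p\in B$ and with $\operatorname{diam}B$ arbitrarily close to $r_k$. Then $\hat B$ meets $\hat A$, and $\hat B\subseteq\operatorname{conv}B$. Hence $\operatorname{dist}(p,\hat A)\le r_k$. Corresponding bodies have equal diameters, so the same argument applies with the worlds exchanged. ∎

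### A.3 A Single Contact

We first show that irregularity is generic.

**Lemma 8.** *The irregular $\varphi$ form a residual, and hence dense, set in the $C^\infty$ topology.*

*Proof.* Write $\partial_i=\partial_{s_i}$. Condition (1) implies

$$\big((\partial_\theta w)\alpha+Tw\big)\wedge w\wedge\partial_1w\wedge\dots\wedge\partial_{d-1}w=0.\tag{4}$$

The left side is linear in $(\alpha,T)$, and polynomial in $s$ and the 2-jet of $\varphi$. Call $(\alpha,T)$ *trivial* if $\alpha=0$ and $T$ is scalar.

*Step 1: if (4) holds for all $s$ and all jets, then $(\alpha,T)$ is trivial.* Consider jets with $\nabla_s^2\varphi$ invertible. Then $n,\partial_1n,\dots,\partial_{d-1}n$ are independent, so (4) is equivalent to (1). Also, the span in (1) contains no nonzero vector whose first block vanishes. The symmetric matrix $\nabla^2_\theta\varphi$ is arbitrary, and it enters only through the term $(0,0,\nabla_\theta^2\varphi\,\alpha)$. Hence $\alpha=0$.

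Now take $\nabla_s^2\varphi=\lambda I$ and $\nabla_s\nabla_\theta\varphi=0$. Then $\partial_iw=y_i-\lambda y_i'$, where

$$y_i=(0,\partial_ip\wedge n,0),\qquad y_i'=(e_i,p\wedge e_i,0).$$

The vectors $w,y_i,y_i'$ are independent, so the spans for $\lambda=1$ and $\lambda=2$ meet only in $\mathbb Rw$. Thus every possible $w$ is an eigenvector of $T$. The possible $w$ form a connected set that avoids zero, so the eigenvalue is constant. They also span the whole space, so $T$ is scalar.

*Step 2.* Fix $\theta$ and an open ball of values of $s$. Consider the set of $\varphi$ for which the equations (4), at some finite set of points in the ball, have only trivial solutions. This is a rank condition, so the set is open.

It is also dense. Suppose the points chosen so far admit a nontrivial solution. By Step 1, this solution violates (4) for a dense set of points and jets. We can realize one of these at a new point by an arbitrarily small perturbation of $\varphi$ that vanishes near the earlier points. The solution space then loses a dimension, so finitely many steps suffice.

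Intersecting these open dense sets over all rational $\theta$ and all rational balls proves the lemma. ∎

Near a regular contact, write both surfaces as graphs over the original tangent plane. Let $\gamma(\mathbf z_1,\mathbf z_2)$ be the minimum of the signed gap between them. The minimum is nondegenerate, so $\gamma$ and the minimizer are smooth. Near $\mathbf z^*$, the bodies are disjoint exactly when $\gamma>0$. Put $\Sigma=\{\gamma=0\}$.

Let $d_k$ denote the differential in slot $k$. By the envelope theorem, $-d_k\gamma$ is a positive multiple of the outward normal velocity of body $k$ at the minimizer. In particular, $d_k\gamma\neq0$. Let $\omega^i$ be the components of $P_1^{-1}dP_1$ and $d\theta_1$, in the basis dual to the components of $w$. Then

$$d_1\gamma=-\kappa\,\chi,\qquad\chi:=\sum_iw_i(s,\theta_1)\,\omega^i,\qquad\kappa>0,\tag{5}$$

where $s=s(\mathbf z_1,\mathbf z_2)$ is the parameter of the minimizer on surface 1.

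For each $\mathbf z_1$ close enough to $\mathbf z_1^*$, the contacts in $\Sigma$ realize an open set of values of $s$. Indeed, a small rigid motion of body 2 makes it tangent to body 1 at any chosen nearby point.

**Lemma 9 (Symmetries of a Contact).** *Let both surfaces be irregular. Let $X=(X_1(\mathbf z_1),X_2(\mathbf z_2))$ be a smooth vector field on a given neighbourhood of the contact, with $X\gamma=0$ on $\Sigma$. On a smaller neighbourhood, independent of $X$, the field keeps both shapes fixed and moves both poses by the same constant $\xi\in\mathfrak{se}(d)$.*

*Proof.* *Step 1: the frame is preserved up to scale.* We have $X\gamma=\mu\gamma$ for a smooth $\mu$. The flow of $X$ acts slot-wise, so the Lie derivative $\mathcal L_X$ commutes with $d_1$. Hence $\mathcal L_Xd_1\gamma=\mu\,d_1\gamma$ on $\Sigma$. By (5), $\mathcal L_X\chi$ is a multiple of $\chi$ there.

Put $\alpha=X_1\theta_1$ and write

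$$\mathcal L_{X_1}\omega^i=\sum_jT_{ji}\,\omega^j+\beta^i,$$

where the $\beta^i$ involve only differentials of the appearance variables. The quantities $\alpha$, $T$ and $\beta^i$ depend only on $\mathbf z_1$. Expanding $\mathcal L_X\chi$ on $\Sigma$ gives

$$(\partial_sw)(Xs)+(\partial_\theta w)\alpha+Tw\in\mathbb Rw,\qquad\sum_iw_i\beta^i=0 .$$

For fixed $\mathbf z_1$, these relations hold on an open set of $s$. Suppose $\theta_1$ lies in the dense set of Defn. 7. Then $\alpha=0$ and $T=\tau I$. The vectors $w$ also span the whole space, since otherwise a rank-one matrix annihilating them would solve (1). So all $\beta^i$ vanish. By continuity, these conclusions hold for all $\theta_1$. Thus $X_1$ fixes the shape, and

$$\mathcal L_{X_1}\omega=\tau\omega\qquad\text{for }\omega:=P_1^{-1}dP_1 .$$

*Step 2: the scale factor vanishes.* Apply $\mathcal L_{X_1}$ to the Maurer–Cartan equation $d\omega=-\omega\wedge\omega$. This gives $d\tau\wedge\omega=\tau\,d\omega$. On left-invariant fields $\zeta,\zeta'$ it reads

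$$\zeta(\tau)\,\zeta'-\zeta'(\tau)\,\zeta=-\tau\,[\zeta,\zeta'].$$

Let $\zeta$ generate rotation in the $(e_1,e_2)$-plane and $\zeta'$ translation along $e_1$. Their bracket is a translation along $e_2$, which is independent of both. So $\tau=0$.

*Step 3: the motion is rigid and shared.* Write the pose component of $X_1$ as $\xi_1(\mathbf z_1)P_1$. Then $0=\mathcal L_{X_1}\omega=P_1^{-1}(d\xi_1)P_1$, so $\xi_1$ is constant. The same argument gives a constant $\xi_2$ for object 2.

Moving both bodies by $\xi_2$ is tangent to $\Sigma$. Hence so is moving only body 1 by $\xi_1-\xi_2$. By (5), and because the vectors $w$ span, $\xi_1=\xi_2$. ∎

**Proof of Theorem 3.** *Slot maps.* Choose coordinates on each slot, centred at $\mathbf z^*$, such that $d\gamma=dt_1+dt_2$ at $\mathbf z^*$, where $t_k$ is a coordinate of slot $k$. On a cube of small half-width $r$, $\gamma$ increases with $t_1$ and $t_2$. Increasing both moves any feasible point into the convex feasible set $\{t_1,t_2\ge3r/4\}$. So the feasible part of the cube is connected, and Lemma 1 applies.

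For fixed $\mathbf z_1$ in the cube of half-width $r/2$, every point with $t_2\ge3r/4$ is feasible. The feasible scenes with this $\mathbf z_1$ therefore form a nonempty connected set. It follows that $\hat{\mathbf z}_1=\mathbf h_1(\mathbf z_1)$ on $\{\gamma>0\}$, and by continuity on $\Sigma$. Likewise $\hat{\mathbf z}_2=\mathbf h_2(\mathbf z_2)$. After shrinking, $\mathbf h_1$ and $\mathbf h_2$ are smooth diffeomorphisms onto open sets.

Take any smooth slot-wise vector field whose flow preserves $\hat E$, and let $X$ be its pullback under $(\mathbf h_1,\mathbf h_2)$. A trajectory of $X$ that starts on $\Sigma$ stays in the preimage of $\hat E$. It thus stays in $\{\gamma\le0\}$ for small times of both signs. Hence $X\gamma=0$ on $\Sigma$, and Lemma 9 applies.

*(a)* Apply this to the field generated by $\xi\in\hat{\mathfrak g}$, and let $\rho(\xi)$ be the resulting element of $\mathfrak{se}(d)$. Pullback and projection to the pose preserve linear combinations and brackets of these fields. So $\rho$ is a homomorphism. Integrating $X_1$ and $X_2$ separately gives the claim.

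*(b)* A field along $\hat{\mathcal A}_1$, extended by zero on slot 2, preserves $\hat E$. It does not move object 2, so by Lemma 9 it does not move object 1. The map $\hat{\mathbf z}_1\mapsto P_1$ is a submersion. The $\hat G$-directions must therefore produce every change of pose, so $\rho$ is onto.

*(c)* Every nonzero ideal of $\mathfrak{se}(\hat d)$ contains all translations. Indeed, it contains a nonzero translation, if necessary after bracketing with one, and rotations act irreducibly on translations.

Suppose $\ker\rho\neq0$. Then all small translations of inferred object 1 leave $\gamma$ unchanged, and so keep the inferred bodies disjoint whenever $\gamma>0$. But the distance between the inferred bodies tends to zero as feasible scenes approach $\mathbf z^*$. A small translation then makes them meet, a contradiction. So $\rho$ is injective. As $\hat d\ge d$, we get $\hat d=d$, and $\rho$ is an automorphism.

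The translations form the unique minimal nonzero ideal, so $\rho$ acts on them by an invertible matrix $Q$. For skew $W$, the bracket relations give $\rho(W,0)=(QWQ^{-1},c(W))$. Since $QWQ^{-1}$ is skew, $Q^\top Q$ commutes with $\mathfrak{so}(d)$ and is scalar. After conjugating by the similarity $Q$, we may assume $Q=I$.

Then $c$ is a 1-cocycle of $\mathfrak{so}(d)$ with values in $\mathbb R^d$, and it has the form $c(W)=Wv$. For $d=2$ this holds because every nonzero $W$ is invertible. For $d\ge3$ it is Whitehead's lemma, which states that the first cohomology of a semisimple Lie algebra in a finite-dimensional module vanishes. Conjugating by a translation removes $c$. Thus $\rho$ is conjugation by a similarity $\Phi$. Apply $\Phi$ to the learner's space, so that $\rho$ is the identity.

Finally, let the inferred contact be regular, with gap function $\hat\gamma$, contact point $\hat p$ and unit normal $\hat\nu$. The pullback of $\hat\gamma$ vanishes on $\Sigma$ and is positive where $\gamma>0$. Its differential on $\Sigma$ is therefore a positive multiple of $d\gamma$. Moving inferred slot 1 alone gives

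$$\langle\xi(\hat p),\hat\nu\rangle=\kappa'\langle\xi(p),\nu\rangle\qquad\text{for all }\xi\in\mathfrak{se}(d),$$

with $\kappa'>0$. Translations give $\hat\nu=\nu$ and $\kappa'=1$. Rotations then give $\hat p=p+t\nu$ for a smooth function $t$ on $\Sigma$.

If either slot is held fixed, $p$ and $\hat p$ move within fixed surfaces with normal $\nu$. Hence $dt=\langle d\hat p-dp,\nu\rangle=0$ in those directions. Translating both inferred objects along $\nu$ also leaves $t$ unchanged. Together these directions span the tangent space of $\Sigma$, so $t$ is constant near $\mathbf z^*$. ∎
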